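# A Short Proof of the Dimension-Independent Generalization Bound for Kernel Supervised Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel supervised principal component analysis (KSPCA) extracts the features of an input that depend most strongly on its label. Ashtiani and Ghodsi (2015) gave a bound of order $\sqrt{\log(1/\delta)/m}$ on its excess risk with $m$ samples, in any dimension. We prove this bound from Pythagoras' theorem, one counting argument and Markov's inequality. The same proof gives the stronger bound $O(\lceil\log(1/\delta)\rceil/m)$, whose dependence on $m$ is tight.

**Keywords:** Kernel Supervised PCA, Generalization Bound, Moment Method

## 1. Introduction

KSPCA (Barshan et al., 2011) projects labelled data onto a subspace chosen to maximize the Hilbert-Schmidt Independence Criterion (HSIC) of Gretton et al. (2005). Since the subspace is fitted to a sample, one would like to know how well it does on the underlying distribution. The main result of Ashtiani and Ghodsi (2015, Theorem 6) answers this question with a bound that does not involve the dimension.

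Theirs is the only published proof of that theorem that we know. It starts from Hoeffding's inequality for U-statistics, derives a concentration inequality for vectors, applies it to three empirical means, and carries the three errors through the objective. The last step, their Eq. (17), omits the cross terms of the squared norms. Bounding those terms directly with their vector inequality gives only the rate $m^{-1/4}$.

A shorter proof can be assembled from other work. One compares the empirical and true objectives uniformly over all subspaces, and then quotes a tail bound for the sample cross-covariance. Yao and Xiong (2026, Proposition 1) state suitable perturbation and tail bounds, drawing on Pinelis (1994). The tail bound can also be obtained from McDiarmid's inequality and a variance computation, as Bach (2009, Proposition 12) does for means. In both cases the probabilistic work is done inside an exponential inequality for martingales.

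In this paper we dispense with both the uniform comparison and the quoted tail bound. The learned subspace *contains* the sample covariance vector, so the excess risk is at most the squared error of that one vector. This error is an average over pairs of examples, and its moments are bounded by counting how often pairs overlap. The argument needs no martingales, moment generating functions or symmetrization, and no separate treatment of the empirical means.

The ingredients have precedents. The sample covariance is well known to be the first direction of partial least squares (see Castelli et al., 2023), and Yao and Xiong (2026) note that in the rank-one case the normalized objective is a squared cosine. Rates of order $1/m$ for ordinary PCA are known under spectral conditions (Blanchard et al., 2007; Reiß and Wahl, 2020). Writing a covariance as an average over pairs is classical (Hoeffding, 1948). So is expanding an even moment and discarding the terms of mean zero (Khintchine, 1923; see Major, 2007, for moment estimates of U-statistics). Our count uses Ore's (1962) observation that a graph without isolated vertices is dominated by at most half of its vertices. Our contribution is to combine these ideas into a short proof that assumes none of the cited results.

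Sections 2 and 3 recall the criterion and the algorithm. Section 4 states the theorem, Section 5 proves it, and Section 6 concludes.

## 2. Hilbert-Schmidt Independence Criterion

**Notations.** Let $\mathcal F$ be a separable real Hilbert space. It may be $\mathbb R^d$ or the feature space of a kernel, in which case $x$ stands for the feature vector of an input. Let $\mathcal D_{xy}$ be a Borel probability measure on $\{x\in\mathcal F:\|x\|\le1\}\times[-1,1]$, and let $(x_i,y_i)_{i=1}^m$, $m\ge2$, be an iid sample from it. The matrix $X$ has columns $x_i$, the vector $Y$ has entries $y_i$, and $H=I-\frac1m\mathbf 1\mathbf 1^T$. Logarithms are natural.

**Definition 1 (Empirical HSIC)** For an input kernel matrix $K$ and a label kernel matrix $L$, the empirical HSIC is $\mathbf{tr}(KHLH)/(m-1)^2$.

As in the theorem of Ashtiani and Ghodsi, we take $L=YY^T$. Everything can then be expressed through the covariance and the sample covariance,

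$$
c=\mathbb E[xy]-\mathbb E[x]\,\mathbb E[y],\qquad
\hat c=\frac{XHY}{m-1}=\frac1{m(m-1)}\sum_{i\ne j}x_i(y_i-y_j).\tag{1}
$$

Note that $\|c\|=\|\mathbb E[x(y-\mathbb Ey)]\|\le\sqrt{\operatorname{Var}(y)}\le1$.

## 3. Kernel Supervised Principal Component Analysis

Fix a number $q\ge1$ of features. A transformation is a linear map $U:\mathbb R^q\to\mathcal F$ with $U^TU=I$. Supervised PCA (SPCA) returns a transformation $\hat U$ that maximizes the empirical HSIC of the projected data,

$$
\frac{\mathbf{tr}(X^TUU^TXHYY^TH)}{(m-1)^2}=\|U^T\hat c\|^2.\tag{2}
$$

The equality follows by cycling the trace. KSPCA maximizes the same quantity over transformations of the form $U=XB$, that is, those whose range lies in the span of the sample. We assume that $q$ is small enough for the problem to be feasible. Ties may be broken arbitrarily.

## 4. A Dimension-Independent Bound with a Fast Rate

The true objective $f(U,\mathcal D_{xy})$ is defined as the limit of (2) when $m\to\infty$. By the law of large numbers, $f(U,\mathcal D_{xy})=\|U^Tc\|^2$. Let $U^*$ maximize it over all transformations, and define the excess risk

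$$
\Delta=f(U^*,\mathcal D_{xy})-f(\hat U,\mathcal D_{xy}).
$$

**Theorem 2 (Main Result)** *Let $\mathcal D_{xy}$ be any distribution as in Section 2, and let $\hat U$ be the output of SPCA or KSPCA on an iid sample of size $m$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\Delta\le\min\left\{1,\ \frac{400\lceil\log(1/\delta)\rceil}{m}\right\}.\tag{3}
$$

*If $\delta\le e^{-1/m}$, and in particular if $\delta\le1/2$, this implies*

$$
\Delta\le420\sqrt{\frac{\log(1/\delta)}{m}}.\tag{4}
$$

Inequality (4) is the theorem of Ashtiani and Ghodsi, with an explicit constant. They leave the range of $\delta$ implicit. Remark 4 shows that the condition $\log(1/\delta)\ge1/m$ is necessary up to a constant factor, while (3) holds for all $\delta$.

## 5. Proofs

We first bound the moments of $\|\hat c-c\|^2$, and then show that this quantity dominates $\Delta$.

### 5.1 A Moment Inequality for Hilbert Spaces

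**Lemma 3 (Moments of the Sample Covariance)** *For every integer $k\ge1$,*

$$
\mathbb E\|\hat c-c\|^{2k}\le(144k/m)^k.
$$

**Proof** A *pair* is $p=(i,j)$ with $i\ne j$ in $\{1,\dots,m\}$, and two pairs *meet* if they share an index. Put $w_p=x_i(y_i-y_j)-c$. Then $\mathbb Ew_p=0$ and $\|w_p\|\le3$, and by (1), $\hat c-c$ is the average of the $w_p$. Multiplying out gives an average over all lists of $2k$ pairs, with repetitions allowed:

$$
\mathbb E\|\hat c-c\|^{2k}=\operatorname*{avg}_{p_1,\dots,p_{2k}}\ \mathbb E\big[\langle w_{p_1},w_{p_2}\rangle\cdots\langle w_{p_{2k-1}},w_{p_{2k}}\rangle\big].
$$

Each term is at most $9^k$. A term vanishes if some entry $p_s$ meets no other entry, because the product is linear in $w_{p_s}$, which has mean zero and is independent of the other vectors. So it suffices to show that the lists in which every entry meets another form a fraction at most $(16k/m)^k$ of all lists.

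In such a list, colour a maximal family of mutually disjoint entries red, and the rest blue. Each blue entry meets a red one by maximality. Each red entry meets some other entry, which must be blue. One colour occurs at least $k$ times. Hence there are $k$ positions whose entries each meet an entry in the other $k$ positions.

These $k$ positions can be chosen in at most $4^k$ ways. Once the other $k$ entries are fixed, they use at most $2k$ indices, and a uniformly random pair contains one of these with probability at most $4k/m$. The entries of a uniformly random list are independent, so the fraction is at most $4^k(4k/m)^k$. ■

### 5.2 Proof of the Main Result

**Proof** For any transformation $U$ and any vector $v$, Pythagoras' theorem gives

$$
\|U^Tv\|^2=\|v\|^2-\operatorname{dist}(v,\operatorname{range}U)^2.
$$

Thus $U$ maximizes $\|U^Tv\|^2$ exactly when its range contains $v$. It follows that $f(U^*,\mathcal D_{xy})=\|c\|^2$ and $\hat c\in\operatorname{range}\hat U$. The latter also holds for KSPCA, since $\hat c$ lies in the span of the sample. Therefore

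$$
\Delta=\operatorname{dist}(c,\operatorname{range}\hat U)^2\le\|\hat c-c\|^2.\tag{5}
$$

Let $\ell=\log(1/\delta)$ and $k=\lceil\ell\rceil$. By (5), Lemma 3 and Markov's inequality,

$$
\Pr\left[\Delta>\frac{400k}{m}\right]\le\left(\frac{144}{400}\right)^k\le e^{-k}\le\delta.
$$

Since also $\Delta\le\|c\|^2\le1$, this proves (3). If $\ell\ge1/m$, the right side of (3) is at most

$$
\min\{1,400\ell/m\}+400/m\le20\sqrt{\ell/m}+400\sqrt{\ell/m},
$$

which gives (4). ■

The following example is not needed for the proof. It shows that the rate in $m$ and the range of $\delta$ are the right ones.

**Remark 4 (Tightness)** Take $q=1$ and $\mathcal F=\mathbb R^{2m}$. Let $y$ be uniform on $[-1,1]$, and let $x=ye_J$, where $e_J$ is an independent, uniformly random standard basis vector. Every coordinate of $c$ equals $1/(6m)$. The coordinates of $\hat c$ sum to the sample variance of the labels, so almost surely $\hat c\neq0$, and $\hat c$ spans the range of $\hat U$. At least $m$ of its coordinates vanish. The equality in (5) then gives

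$$
\Delta\ge m\cdot\frac1{(6m)^2}=\frac1{36m}\quad\text{almost surely.}
$$

Hence the rate $1/m$ in (3) cannot be improved. Moreover, for any constant $C$, the bound $\Delta\le C\sqrt{\ell/m}$ fails almost surely when $\ell<1/((36C)^2m)$. Conversely, on any range $\ell\ge a/m$ with $a>0$, (3) gives that bound with $C=20+400/\sqrt a$. So Theorem 2 yields the original bound on every range of $\delta$ on which it holds with a universal constant.

## 6. Conclusions

The generalization bound for KSPCA follows from two elementary facts: the learned subspace contains the sample covariance, and random pairs of examples seldom overlap. Neither involves the dimension or the number of features.

Ashtiani and Ghodsi also ask about other label kernels. Suppose the label features lie in the unit ball of a separable Hilbert space, and read products of inputs and labels as tensor products. Then (1), (2) and the proof of Lemma 3 carry over with Hilbert-Schmidt norms. In place of (5), the standard comparison of objectives gives

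$$
\|U^{*T}c\|\le\|\hat U^T\hat c\|+\|\hat c-c\|\le\|\hat U^Tc\|+2\|\hat c-c\|.
$$

Since $\|c\|\le1$, we obtain $\Delta\le4\|\hat c-c\|\le80\sqrt{\lceil\log(1/\delta)\rceil/m}$ with probability at least $1-\delta$. The original rate therefore holds for these label kernels as well.
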